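# A short hardness proof for $(k,\rho)$-shortcutting

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a $(k,\rho)$-graph, each node is joined to its $\rho$ nearest nodes by shortest paths of at most $k$ edges. The problem $k\rho$-MSP asks for the fewest distance-preserving shortcuts that give a graph this property. Leonhardt, Meyer and Penschuck showed that it is NP-complete for constant $k\ge3$ and $\rho=\Theta(n^\varepsilon)$, using undirected graphs with unit weights. A shorter proof by Avila, Brinkmann, Leonhardt and Schecker relies on non-unit weights.

We give a simpler proof for undirected graphs with unit weights, valid for every constant $k\ge2$ and every rational $\varepsilon\in(0,1]$. It reduces Vertex Cover to instances in which only one node needs shortcuts. A vertex cover can then be read off any feasible shortcut set as it stands.

## 1 Introduction

Single-source shortest paths are easy to compute sequentially, but hard to compute in parallel with both low work and low depth. Practical algorithms such as $\Delta$-stepping [8] settle many nodes in each step, and their progress depends on the structure of the input.

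Blelloch et al. [3] captured the relevant structure in the notion of a $(k,\rho)$-graph (Definition 1), in which every node reaches its $\rho$ nearest nodes within $k$ hops. Their bounds, and those of Dong et al. [4], favor small $k$ and large $\rho$. The property can always be enforced by inserting shortcuts, but each shortcut adds work. Minimizing their number is the problem $k\rho$-MSP (Definition 2).

We know of two hardness proofs for this problem. Leonhardt, Meyer and Penschuck [7] reduce from Vertex Cover for constant $k\ge3$ and $\rho=\Theta(n^\varepsilon)$, using unit weights and exponents up to $1/2$. They attach a gadget to every vertex and show by a case analysis that optimal solutions can be made canonical. A further construction adjusts the exponent.

Avila, Brinkmann, Leonhardt and Schecker [1] give a much shorter reduction from Hitting Set, for all constants $k\ge2$ and $\rho\ge k+2$. They pad each hyperedge to size $\rho-k$ and give it a node that needs a shortcut. Weights $1$ and $3$ control which nodes are nearest to these nodes, and an exchange argument brings solutions into normal form. The weights cannot simply be dropped. With unit weights, the node of any hyperedge that meets another hyperedge already has $\rho$ nodes within $k$ hops.

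**Our contribution.** In Section 3 we reprove the theorem of [7], with unit weights, for every constant $k\ge2$ and every rational $\varepsilon\in(0,1]$. Both earlier reductions create one deficient node per edge or hyperedge. Ours creates one in total, and that node must reach a representative of every edge.

A single set $Z$ of extra nodes, placed just beyond these representatives, keeps the other nodes from being deficient. Its size also sets the exponent $\varepsilon$. The proof therefore needs no weights, no padding of hyperedges, no exchange argument and no second construction. It consists of two short lemmas and uses only the NP-hardness of Vertex Cover. It does not cover constant $\rho$, for which we refer to [1].

Several ingredients come from earlier work.

- Edge representatives that are one hop too far, and large node sets that fill up neighborhoods, are used in [7].
- The pendant node attached to a hub, with one shortcut to it per cover vertex, is used in [1]. For $k=2$, our graph without $Z$ is their graph without weights and padding.
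- Similar gadgets appear earlier in diameter augmentation [5, 9], and a covering reduction for another shortcut objective appears in [2].
- Blelloch et al. [3, Claim 4.3] observe that, for a single source, only the far endpoint of a shortcut matters.

The new step is to make the pendant node the only deficient one, by means of $Z$.

## 2 Preliminaries

Let $H$ be a connected undirected graph with $n$ nodes and non-negative edge weights, and let $1\le\rho<n$. The *distance* $d(x,y)$ is the least weight of an $x$–$y$ path. The *hop distance* $\hat d(x,y)$ is the least number of edges on an $x$–$y$ path of weight $d(x,y)$. We use the definitions of [7].

**Definition 1.** Let $r_\rho(x)$ be the distance from $x$ to its $\rho$-th nearest other node. Let $\bar r_k(x)=\min\{d(x,y):\hat d(x,y)>k\}$, where $\min\emptyset=\infty$. The node $x$ *has a $(k,\rho)$-ball* if $r_\rho(x)<\bar r_k(x)$, that is, if
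$$\hat d(x,y)\le k\quad\text{for all } y \text{ with } d(x,y)\le r_\rho(x).$$
If all nodes have a $(k,\rho)$-ball, then $H$ is a *$(k,\rho)$-graph*.

**Definition 2.** A *shortcut* is a new edge $\{x,y\}$ of weight $d(x,y)$, where $\hat d(x,y)>1$. The decision version of *$k\rho$-MSP* asks whether some set $S$ of at most $\ell$ shortcuts makes $H+S$ a $(k,\rho)$-graph.

Shortcuts do not change $d$. We write $\hat d_S$ for the hop distance in $H+S$.

Definition 1 requires $x$ to reach all nodes tied at distance $r_\rho(x)$. The definition in [1] and the integer program in [7] instead allow *free tie-breaking*: it suffices that $x$ reaches some choice of $\rho$ nearest nodes. Our reduction uses only the following observation, which holds under both conventions.

**Observation 3.** *Let $H$ have unit weights, let $S$ be any set of shortcuts, and let $x$ be a node.*

*(a) If at least $\rho$ other nodes lie within distance $k$ of $x$, then $x$ has a $(k,\rho)$-ball in $H+S$.*

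*(b) If exactly $\rho$ other nodes lie within distance $k+1$ of $x$, then $x$ has a $(k,\rho)$-ball in $H+S$ iff $\hat d_S(x,y)\le k$ for all $y$ with $d(x,y)=k+1$.*

*Proof.* Unit weights give $\hat d_S\le d$, so nodes within distance $k$ are always reached in at most $k$ hops. In (a) we have $r_\rho(x)\le k$, so no other node needs to be reached. In (b) there is no tie to break, and $x$ must reach precisely the $\rho$ given nodes. ∎

## 3 Complexity of $k\rho$-MSP

An instance of Vertex Cover consists of a graph $G=(V,E)$ and an integer $\ell$. The question is whether some set of at most $\ell$ vertices meets every edge. This problem is NP-hard [6]. We may assume that $E\ne\emptyset$ and that $G$ has no isolated vertices.

**Theorem 4.** *Fix an integer $k\ge2$ and a rational $\varepsilon\in(0,1]$. Then Vertex Cover $\le_p$ $k\rho$-MSP, where the instances produced are connected undirected graphs with unit weights and*
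$$n^\varepsilon/3\le\rho\le n^\varepsilon,$$
*and exactly one node lacks a $(k,\rho)$-ball. In particular, $k\rho$-MSP is NP-complete for $\rho=\Theta(n^\varepsilon)$. The same holds with free tie-breaking.*

Exponents above $1$ cannot occur, since $\rho<n$.

*Proof.* Section 3.1 constructs, in polynomial time, a connected unit-weight graph $G_T$ and a value $\rho$ in the stated range. By Lemma 5, exactly one node of $G_T$ lacks a ball. By Lemmas 5 and 6, $G$ has a vertex cover of size at most $\ell$ iff at most $\ell$ shortcuts make $G_T$ a $(k,\rho)$-graph.

The problem is in NP because a solution has fewer than $n^2$ shortcuts and can be checked from $d$ and $\hat d_S$. Dijkstra's algorithm computes both if it compares paths first by weight and then by number of edges. ∎

### 3.1 Transforming a Vertex Cover instance

We build $G_T$ in two steps, giving all edges weight $1$ (see Figure 1).

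- **The core.** Take an edge $\{s,h\}$. For each $v\in V$, add nodes $v_2,\dots,v_k$ and the path $h,v_2,\dots,v_k$. For each $e=\{u,v\}\in E$, add an *edge node* $w_e$ adjacent to $u_k$ and $v_k$. Choose $\rho$ so that the core has $\rho+1$ nodes:
$$\rho=1+(k-1)|V|+|E|.$$
- **The set $Z$.** Add a set $Z$ of more than $\rho$ new nodes, each adjacent to every edge node.

```
                  u_2 -- ... -- u_k
                 /                 \
       s ----- h                     w_e ====== Z
                 \                 /
                  v_2 -- ... -- v_k

layer  0       1   2             k   k+1       k+2
```

*Figure 1. The part of $G_T$ belonging to an edge $e=\{u,v\}$. The layer of a node is its distance from $s$. Every edge of $G_T$ joins consecutive layers.*

The two lemmas below hold whenever $|Z|>\rho$. For Theorem 4, take $|Z|=\lceil\rho^{1/\varepsilon}\rceil+1$. Since $\rho\ge3$, the number of nodes $n=\rho+1+|Z|$ satisfies $\rho^{1/\varepsilon}\le n\le3\rho^{1/\varepsilon}$. Hence the construction takes polynomial time, and $n^\varepsilon/3\le\rho\le n^\varepsilon$.

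### 3.2 Recovering a vertex cover

We first show that only $s$ needs shortcuts.

**Lemma 5.** *For any set $S$ of shortcuts, every node other than $s$ has a $(k,\rho)$-ball in $G_T+S$. The node $s$ has one iff*
$$\hat d_S(s,w_e)\le k\quad\text{for all } e\in E. \tag{$*$}$$
*Condition $(*)$ fails for $S=\emptyset$.*

*Proof.* The node $h$ is within distance $k$ of all $\rho$ other core nodes. Every node other than $s$ and $h$ is within distance $k-1$ of an edge node, because $G$ has no isolated vertices and $k\ge2$. Such a node is therefore within distance $k$ of all of $Z$, which contains at least $\rho$ other nodes. In both cases Observation 3(a) applies.

The nodes within distance $k+1$ of $s$ are exactly the core nodes, and those at distance $k+1$ are the edge nodes. Observation 3(b) thus gives $(*)$. Without shortcuts, $\hat d(s,w_e)=k+1$. ∎

It remains to identify $(*)$ with the covering condition.

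**Lemma 6.** *$G$ has a vertex cover of size at most $\ell$ iff some set of at most $\ell$ shortcuts satisfies $(*)$.*

*Proof.* Given a vertex cover $C$, add the shortcut $\{s,v_k\}$, of weight $k\ge2$, for each $v\in C$. Every edge $e$ has an endpoint $v\in C$. The path $s,v_k,w_e$ has weight $k+1=d(s,w_e)$ and only $2\le k$ edges, so $(*)$ holds.

Conversely, let $S$ satisfy $(*)$. Label each node $v_i$ with $v$, and each node $w_e$ with one endpoint of $e$. For each shortcut in $S$, take its endpoint farther from $s$ (either one in case of a tie) and put its label, if it has one, into a set $C$. Then $|C|\le|S|$.

Let $e\in E$. By $(*)$, some $s$–$w_e$ path in $G_T+S$ has weight $k+1$ and at most $k$ edges, so it uses a shortcut. Expanding all its shortcuts into shortest paths of $G_T$ gives a walk of $k+1$ edges from layer $0$ to layer $k+1$. This walk advances one layer at every step, so it is
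$$s,\ h,\ v_2,\ \dots,\ v_k,\ w_e\qquad\text{for some } v\in e.$$
The shortcut spans at least two edges of this walk, so its farther endpoint is one of $v_2,\dots,v_k,w_e$. Each of these nodes is labeled with an endpoint of $e$. Hence $C$ meets $e$. ∎

## 4 Conclusion

For constant $k\ge2$ and polynomially growing $\rho$, it is already NP-hard to complete a single $(k,\rho)$-ball with the fewest shortcuts, even with unit weights. By contrast, dynamic programming solves this task once a shortest-path tree is fixed [3, Section 4.2.2]. In $G_T$, choosing that tree includes choosing an endpoint of every edge of $G$.

Our argument does not settle the following questions.

1. For which constant pairs $(k,\rho)$ is the problem NP-hard with unit weights?
2. Does completing a single ball remain NP-hard on planar graphs?

## References

[1] T. Rocha Avila, J. C. Brinkmann, A. Leonhardt and C. Schecker. On the complexity of the Minimum-$(k,\rho)$-Shortcut problem. arXiv:2605.13474, 2026.

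[2] R. Bauer, G. D'Angelo, D. Delling, A. Schumm and D. Wagner. The shortcut problem – complexity and algorithms. *Journal of Graph Algorithms and Applications* 16(2):447–481, 2012.

[3] G. E. Blelloch, Y. Gu, Y. Sun and K. Tangwongsan. Parallel shortest paths using radius stepping. *SPAA*, 2016. Numbering as in arXiv:1602.03881.

[4] X. Dong, Y. Gu, Y. Sun and Y. Zhang. Efficient stepping algorithms and implementations for parallel shortest paths. *SPAA*, 2021.

[5] F. Frati, S. Gaspers, J. Gudmundsson and L. Mathieson. Augmenting graphs to minimize the diameter. arXiv:1309.5172, 2013.

[6] R. M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, 85–103, 1972.

[7] A. Leonhardt, U. Meyer and M. Penschuck. Insights into $(k,\rho)$-shortcutting algorithms. *ESA*, LIPIcs 308, 84:1–84:17, 2024. We follow the preprint arXiv:2402.07771.

[8] U. Meyer and P. Sanders. $\Delta$-stepping: a parallelizable shortest path algorithm. *Journal of Algorithms* 49(1):114–152, 2003.

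[9] J. Nastos and Y. Gao. A note on the hardness of graph diameter augmentation problems. arXiv:0909.3877, 2009.

## A Appendix

The same construction handles two other formulations of the problem. Neither is needed for Theorem 4.

### A.1 Prescribing $\rho$ exactly

**Corollary 7.** *Fix $k\ge2$ and $\delta>0$. Let $f\colon\mathbb N\to\mathbb N$ be computable in time polynomial in $n$, with $n^\delta\le f(n)\le n/2-1$ for all $n\ge n_0$. Then $k\rho$-MSP is NP-hard on connected undirected unit-weight graphs with $\rho=f(n)$.*

This includes every such computable function $f(n)=\Theta(n^\varepsilon)$ with real $0<\varepsilon<1$.

*Proof.* Lemmas 5 and 6 remain valid, with the same proofs, if $G$ has parallel edges. Put $\rho_0=1+(k-1)|V|+|E|$ and $n=\max\{n_0,\rho_0^{\lceil1/\delta\rceil}\}$, so that $f(n)\ge\rho_0$. Add $f(n)-\rho_0$ parallel copies of one edge to $G$. This preserves its vertex covers and makes $\rho=f(n)$. Taking $|Z|=n-\rho-1>\rho$ gives a graph with exactly $n$ nodes. ∎

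### A.2 The original definition of a ball

Blelloch et al. [3] require only $r_\rho(x)\le\bar r_k(x)$. Equivalently, $x$ must reach within $k$ hops all nodes at distance strictly less than $r_\rho(x)$. For this definition, use the same graph $G_T$ with parameter $\rho+1$.

Every node $x\ne s$ has at least $\rho+1$ other nodes within distance $k+1$. If $x\notin Z$, take $Z$. Otherwise take the rest of $Z$ and one edge node. So $x$ only needs to reach nodes within distance $k$, and it has a ball.

Since $r_{\rho+1}(s)=k+2$, the node $s$ has a ball iff $(*)$ holds. Lemma 6 now gives NP-hardness as before.
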